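# ON THE LENGTH OF FLOOD'S METHOD FOR THE DEGENERATE HITCHCOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Merrill M. Flood [1] has given a method for the distribution problem of Hitchcock [2] that meets degeneracy without perturbing the data. When the positive elements of a trial solution fall into several trees, he first solves the subproblem of each tree, and only then moves along a circuit through several of them. He expected this often to be more efficient than the ε-method of Dantzig [3] and Orden [4]. The method leaves open which element is to enter within a tree, and which trees are to be joined. We ask whether these choices can always be made so that the method ends quickly.

For the ε-method they can, by a theorem of Orlin [5].¹ For Flood's method they cannot. We construct $m\times m$ problems, with $m$ arbitrarily large, on which every run from Flood's preferred initial solution takes more than $2^{m/8}$ steps, although no trial solution met has more than two trees. The bound holds for every improving edge path from that start which solves the trees before leaving them. If the trees are solved only at the outset and then once in every $k$ steps between trees, there is still a bound of $2^{m/(4k+4)}$ (Theorem 5). We also show that the method can be made to carry out any computation in polynomial space, whatever choices are made, so that predicting which solution it reaches is PSPACE-hard (Theorem 6). These are worst-case results and say nothing about typical problems.

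Zadeh [6] has shown that particular rules of choice take exponential time on networks, and Disser and Skutella [7] that Dantzig's rule is NP-hard to predict there. Fearnley and Savani [8] and Adler, Papadimitriou and Rubinstein [9] have proved PSPACE-completeness for particular rules on general linear programs. The lower bounds for whole classes of rules in [10, 11, 12] restrict the way in which candidates are ranked. In Theorem 5 only the order of work is restricted, and each choice may be made with full knowledge of the problem.²

## 2. The Problem and the Method

Positive integers $r_i,c_j,d_{ij}$ are given, with $\sum r_i=\sum c_j$. A *trial solution* is an $m\times n$ matrix $X$ with

$$(2.1)\qquad \sum_j x_{ij}=r_i,\qquad \sum_i x_{ij}=c_j,\qquad x_{ij}\ge0,$$

and a *solution* is one of least cost $\sum d_{ij}x_{ij}$. We regard a positive cell as an edge between its row and its column, and call $X$ a *forest* if this graph has no circuit. The rows of tree $a$ and the columns of tree $b$ form the *block* $(a,b)$. The *reduced costs* are $\bar p_{ij}=d_{ij}+u_i-v_j$, where $u_i,v_j$ are chosen to make them vanish on the positive cells. They are unique in a diagonal block, and unique up to an additive constant in any other block.

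There are two kinds of step from a forest.

- An *inner step* adjoins one zero cell of a diagonal block.
- An *outer step* adjoins one cell from each of the blocks $(a_1,a_2),\dots,(a_h,a_1)$, where $h\ge2$ and the trees $a_1,\dots,a_h$ are distinct.

In either case the reduced costs of the adjoined cells must have a negative sum. Just one circuit is formed, and the largest possible amount is shifted around it. The result is a cheaper forest. These steps are the improving edges of the polytope (2.1), and a sequence of them ending in a solution will be called a *descent*.

A forest is *settled* if it admits no inner step, that is, if each diagonal block solves its own subproblem. Flood's method [1, §§6, 8, 9] makes two requirements:

**(A)** An outer step is made only from a settled forest.

**(B)** Each cell adjoined in an outer step has the least reduced cost in its block.

A descent obeying both is a *run*. We shall also use the following condition, which for $k=1$ is (A) and for $k>1$ is weaker:

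**(A$_k$)** The first outer step, and at least one of any $k$ consecutive outer steps, is made from a settled forest.

The *preferred initial solution* [1, §7] is built as follows. If at least as many rows as columns remain, the whole of the smallest row total is assigned to the column with the largest remaining total, and the row is deleted. Otherwise rows and columns exchange roles. Ties go to the smallest index, and the operation is repeated until nothing remains.

## 3. Signed Networks

A *signed network* is a connected directed graph on $\nu\ge2$ nodes, with no directed cycle and with a distinguished root $\rho$. Each node has a rational supply $b_v$, and $\sum b_v=0$. Each arc has a rational cost and a *sign*, $0$ or $1$, taken modulo 2. Parallel arcs must have different signs. A flow has net outflow $b_v$ at each node $v$.

Paths and cycles may traverse arcs backward, and such arcs contribute the negative of their cost. The sign of a path or cycle is the sum of the signs of its arcs.

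A spanning tree $T$ supports just one flow, if negative values are admitted. We call $T$ *regular* if this flow is positive on all its arcs. An arc $e$ outside $T$ closes a cycle, which we orient along $e$. The *gain* of $e$ is minus the cost of this cycle, and $e$ is *even* or *odd* according as the sign of the cycle is $0$ or $1$.

Let $\varphi(v)$ and $\pi(v)$ be the cost and the sign of the path in $T$ from $v$ to $\rho$. For an arc $uv$ of cost $d$ and sign $\sigma$,

$$(3.1)\qquad \text{gain}=\varphi(u)-d-\varphi(v),\qquad \text{parity}=\pi(u)+\sigma+\pi(v).$$

If $T$ and $T'$ are regular and $e$ is the only arc of $T'$ outside $T$, then $T'$ arises by a *pivot* on $e$. A pivot on an even arc leaves $\pi$ unchanged. A regular tree is *strict* if every even arc outside it has negative gain.

## 4. The Doubled Problem

We now make a Hitchcock problem from a signed network and a regular tree $T_0$.³ The *double* of the network has nodes $(v,i)$, with $i$ taken modulo 2. An arc $uv$ of sign $\sigma$ has two copies, running from $(u,i)$ to $(v,i+\sigma)$.

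The *doubled problem* has a row and a column for each node of the double. A diagonal cell costs $0$, and the cell of an arc has the cost of that arc. Every other cell is *forbidden* and costs $M=2C+1$, where $C$ is the sum of the absolute arc costs of the network.

Choose a positive integer $Q$ making all $Qb_v$ integral, and an integer $K>1+\sum|b_v|$. Put $\varepsilon=1/(4\nu Q)$. Both copies of $v$ receive the totals

$$(4.1)\qquad
\begin{aligned}
r_v&=K+b_v+\varepsilon, & c_v&=K \qquad (v\ne\rho),\\
r_\rho&=3\nu K+b_\rho+\varepsilon, & c_\rho&=3\nu K+\nu\varepsilon .
\end{aligned}$$

Clearing denominators and adding a constant to all costs makes the data positive integers without affecting the method. We keep the present scale, and make three observations.

(a) Call a trial solution *clean* if it uses no forbidden cell. Clean trial solutions correspond to non-negative flows in the double with the perturbed supplies $r_v-c_v$. There is no directed cycle, so less than $K$ enters any node, and all diagonal cells are positive. Trees, circuits and steps may therefore be read in the double. A step from a clean forest gives a clean forest, since a circuit introducing a forbidden cell would cost at least $M-2C>0$.

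(b) The flow on any spanning tree of the network consists of multiples of $1/Q$. Perturbing the supplies changes each value by at most $(\nu-1)\varepsilon<1/(4Q)$.

(c) A *sheet* is a set containing one copy of each node. If a set $I$ of rows of a sheet has the same total as a set of its columns, then (4.1), read modulo $1/Q$, gives $|I|=0$ or $|I|=\nu$. Hence a tree that occupies the rows and columns of a sheet is never split by an inner step.

For a regular tree $T$, let $X(T)$ be the clean forest carrying the perturbed flow of $T$ on both copies of each arc. By (b) these values are positive. Thus $X(T)$ has two trees, which occupy the *sheets of $T$*,

$$S_i(T)=\{(v,\pi(v)+i)\},\qquad i=0,1.$$

An even arc has one copy in each diagonal block, and an odd arc one copy in each of the other two blocks. We number the rows and columns so that the two copies of a node are consecutive, the copy in $S_0(T_0)$ coming first.

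**Theorem 1.** *The preferred initial solution consists of two trees, occupying the sheets of $T_0$.*

Proof: Rows and columns are deleted alternately. All totals other than those of the root are below $2K$. Consider the deletion of rows at a moment when the two root columns have equal remainders. The row chosen lies in $S_0$, and it goes to the root column in $S_0$. Its twin is the next row chosen, and goes to the other root column, which is now the larger. Equality is then restored. Columns behave in the same way. The four root remainders stay above $2K$ while this goes on, so only the root rows and columns are left at the end. Their remainders are equal, and the rule fills the two diagonal cells. ∎

**Theorem 2.** *Let $T$ be strict.*

*(i) From any forest whose trees occupy the sheets of $T$, every maximal sequence of inner steps ends in $X(T)$.*

*(ii) If no odd arc has positive gain, $X(T)$ is a solution.*

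*(iii) Suppose that just one odd arc $e$ has the greatest gain, that this gain is positive, and that $T'$ arises by a pivot on $e$. Then the only step from $X(T)$ obeying (B) leads to $X(T')$.*

Proof: Use $-\varphi(v)$ as the dual variable of the rows and columns of both copies of $v$. By (3.1), the reduced cost of an arc cell is minus the gain, and is at most $C$ in absolute value. That of a forbidden cell is at least $M-C>C$. This proves (ii).

Every zero cell in a diagonal block of $X(T)$ has positive reduced cost, so each such block is the only solution of its subproblem. By (c), inner steps do not change the blocks. This proves (i).

In (iii), requirement (B) selects the two copies of $e$. The matrix $X(T')-X(T)$ has zero row and column sums, and is supported on these two cells and the positive cells of $X(T)$. It is therefore a shift around the circuit of the step. It is the largest possible shift, since $X(T')$ is non-negative and vanishes on the copies of the arc that left $T$. ∎

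## 5. Gates

Put $U_i=2^{i+1}-2$, so that $U_0=0$ and $U_{i+1}=2U_i+2$. A *gate* of depth $q\ge1$ has nodes $s_0,t_0,\dots,s_q,t_q$.⁴ The nodes $s=s_q$ and $t=t_q$ are its *terminals*. For $i<q$, the node $s_i$ has supply $2^i$, the node $t_i$ has supply $-2^i$, and there are four arcs:

| arc | $s_is_{i+1}$ | $t_{i+1}t_i$ | $s_it_{i+1}$ | $s_{i+1}t_i$ |
|---|---|---|---|---|
| cost | $0$ | $0$ | $U_i$ | $U_i+1$ |

A *gate flow* is non-negative and meets the supplies at the non-terminal nodes. Its net outflow at $s$ equals its net inflow at $t$. We write this amount as $y-2^q+1$ and call $y$ the *current*. Let $U=U_q$.

**Theorem 3.** *The possible currents fill the interval $[0,U]$. For each there is just one cheapest gate flow $F(y)$, of cost*

$$f(y)=\int_0^y\lfloor z\rfloor\,dz .$$

*For integral $j$, the flow $F(j)$ is integral, and its support is a spanning forest of two trees, one containing $s$ and the other $t$. For $j<y<j+1$, the support is a fixed spanning tree $G_j$, containing the supports of $F(j)$ and $F(j+1)$.*

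Proof: Let $\beta_i,\gamma_i$ be the flows on $s_it_{i+1}$ and $s_{i+1}t_i$, and put $y_i=\sum_{h<i}(\beta_h+\gamma_h)$. Adding the supply equations up to level $i$ shows that the other two arcs carry $U_i+1-y_i-\beta_i$ and $U_i+1-y_i-\gamma_i$. Thus the current is $y_q$, and the gate flows are described by

$$(5.1)\qquad 0\le\beta_i,\gamma_i\le U_i+1-y_i .$$

Induction gives $y_i\le U_i$.

Suppose the assertion about cost is known for depth $i$; for depth $0$ it is trivial. Fix $y_{i+1}=y\in[0,U_{i+1}]$ and write $z=y_i$. By (5.1),

$$z\le z^*=\min(y,\;U_i,\;2U_i+2-y),\qquad \gamma_i\ge\gamma^*=\max(0,\;y-U_i-1).$$

The cost is at least $f(z)+U_i(y-z)+\gamma^*$, which decreases strictly with $z$ on $[0,U_i]$. The values $z=z^*$, $\gamma_i=\gamma^*$, $\beta_i=y-z^*-\gamma^*$ satisfy (5.1). They therefore give the only cheapest flow, and it is integral when $y$ is. On the four intervals cut off by $U_i$, $U_i+1$ and $U_i+2$, the slope of its cost at non-integral $y$ is

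$$\lfloor y\rfloor,\qquad U_i,\qquad U_i+1,\qquad 2U_i+1-\lfloor 2U_i+2-y\rfloor .$$

Each of these equals $\lfloor y\rfloor$, which completes the induction.

By uniqueness, the support of $F(y)$ contains no cycle. The two arcs joining $s_i$, or $t_i$, to the next level carry together $U_i+1-y_i\ge1$. Hence every node is joined in the support to a terminal.

If the terminals are not joined to each other, the net outflow at $s$ is minus a sum of supplies, and $y$ is an integer. If they are joined, we may send a small amount either way between them and obtain two gate flows of mean cost $f(y)$. This is impossible at an integer, which is a corner of the convex function $f$ or an end of its interval. Finally, $f$ is linear on $[j,j+1]$, so uniqueness makes $F$ linear there. This gives the assertion about $G_j$. ∎

A path or cycle in the gate is *usable* for $F(y)$ if each arc that it traverses backward carries positive flow.

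**Corollary 3A.** *(i) Every usable cycle has positive cost.*

*(ii) The path from $s$ to $t$ in $G_j$ costs $j$. For $j\le y\le j+1$, the flow $F(y)$ arises from $F(j)$ by sending $y-j$ along it.*

*(iii) A path from $s$ to $t$ usable for $F(j)$ exists only if $j<U$, and costs more than $j$ unless it is the path in (ii). A usable path from $t$ to $s$ costs at least $1-j$.*

Proof: Two gate flows supported in $G_j$ differ by a multiple of its path from $s$ to $t$, whence (ii). For (i) and (iii), send a small amount along the cycle or path and compare the result with the unique cheapest flow. ∎

## 6. Rings

Take $L\ge2$ gates of depth $q$, numbered $0,\dots,L-1$ and read modulo $L$. Identify the terminal $s$ of gate $j$ with the terminal $t$ of gate $j-1$, and call this node the *hub* $h_j$. Give $h_0$ supply $(L-1)/L$ and every other hub supply $-1/L$.

Multiply the costs in gate $j$ by a number $\alpha_j>0$, and choose $\lambda<-U\sum\alpha_j$. In gate $0$, add $\lambda$ to the cost of the arc leaving $h_0$ and subtract it from that of the arc entering $h_0$. These two arcs have sign $1$, and all others sign $0$. Thus a path from $h_0$ to $h_1$ through gate $0$ acquires the extra cost $\lambda$ and the sign $1$, while cycles within a gate are unaffected. We call the result a *ring*. It has no directed cycle, since every arc goes forward when we list the non-terminal $s_i$ by increasing level, then the hubs, then the non-terminal $t_i$ by decreasing level.

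At *position* $\ell=0,1,\dots,L(U-1)$, give gate $j$ the flow $F(y_j)$, where

$$(6.1)\qquad y_j=1+\frac{\ell-j}{L},\qquad j=0,\dots,L-1.$$

This meets the supplies at the hubs. Only gate $\ell$ has an integral current, and we call it the *open* gate. By Theorem 3 the support is a regular spanning tree $T_\ell$. An arc of the open gate is *forward* if it runs from the tree of $s$ to the tree of $t$, and *reverse* if it runs the other way.

**Theorem 4.** *The tree $T_\ell$ is strict. Its odd arcs are the forward and reverse arcs, and the latter have negative gain. At the last position there is no forward arc. At any other, just one forward arc has the greatest gain, namely*

$$(6.2)\qquad -\lambda-\sum_j\alpha_j\lfloor y_j\rfloor>0,$$

*and the pivot on it gives $T_{\ell+1}$.*

Proof: An arc outside $T_\ell$ that is neither forward nor reverse closes a usable cycle within one gate. It is even, and has negative gain by Corollary 3A(i).

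A forward or reverse arc closes a cycle going once around the ring, and so is odd. This cycle consists of a usable path in the open gate and the tree paths between the terminals of the other gates. The statements about gains and about the last position follow from Corollary 3A(ii), (iii) and the choice of $\lambda$.

In passing from $\ell$ to $\ell+1$, the support of gate $\ell$ acquires the arc of greatest gain, that of gate $\ell+1$ loses one arc, and the others are unchanged. ∎

## 7. The Number of Steps

In this section we take $L=k+1$, all $\alpha_j=1$, $\lambda=-2LU$, $\rho=h_0$ and $Q=L$, and form the doubled problem for $T_0$. The double is a single ring of $2L$ gates, in which the two copies of each gate lie opposite one another.

An outer step may choose a route of large capacity through the open gate. The next gate will nevertheless halt the step after a shift of about $1/L$, and solving the trees will then replace the route by the cheapest one. The following two lemmas make this precise.

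A clean forest is *at position $\ell$* if its trees occupy the sheets of $T_\ell$. A gate is then *intact* if both its copies have the same support as in $X(T_\ell)$.

**Lemma A.** *An inner step preserves the position and leaves every intact gate intact.*

Proof: The position is preserved by (c). The arcs within a sheet form a chain of pieces joined only at hubs: a part of one copy of the open gate, then $L-1$ whole gates, then a part of the other copy. The cycle of an inner step therefore lies in one piece. In an intact gate it would have positive cost, by Corollary 3A(i). ∎

**Lemma B.** *Let $X$ be at position $\ell$, with gate $\ell$ intact. Every outer step from $X$ adjoins a forward arc in each copy of gate $\ell$. If gate $\ell+1$ is also intact, the result is at position $\ell+1$, and every intact gate other than gate $\ell$ remains intact.*

Proof: The step adjoins two copies of odd arcs, one leaving each sheet. If they lie in the same copy of the open gate, the cycle is a usable cycle of that gate and has positive cost. So they lie in different copies. They are then both forward or both reverse, and the cycle goes once around the double. The arc costs of a gate, before $\lambda$ is introduced, sum to less than $2U$. A cycle in the reverse direction thus costs more than $-2\lambda-2L\cdot2U=0$. Both arcs are therefore forward.

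Now suppose gate $\ell+1$ is intact. Each tree of $X$ projects onto a spanning tree of the ring. We call the flow on that tree for the unperturbed supplies the *nominal* flow. By (b), it is non-negative and differs from the actual flow by less than $1/(4L)$. In the open gate it is determined by the supplies at the non-terminal nodes, and so agrees with the flow of $T_\ell$. The supplies at the hubs then force the currents (6.1) in all gates.

Consider an arc that the cycle traverses backward. If it is in the open gate, its nominal flow is a positive integer. If it is in gate $\ell+i$, where $1\le i<L$, its removal separates the terminals of that gate. Summing supplies on the side of $s$ shows that its nominal flow is congruent modulo $1$ to minus the current, that is, to $i/L$. The flow is therefore at least $i/L$.

In the intact gate $\ell+1$, Theorem 3 and Corollary 3A(ii) show that just one such arc has nominal flow $1/L$. It is the arc $e$ of $T_\ell$ that is missing from $T_{\ell+1}$. Every other arc traversed backward has nominal flow at least $2/L$, and hence a greater actual flow.

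Removing $e$ divides the nodes of either projected tree just as it divides those of $T_\ell$. The two copies of $e$ therefore carry exactly the same actual flow. The step removes both of them and no other arc. Afterwards the two copies of gate $\ell+1$ have their supports in $X(T_{\ell+1})$, and the support in every other copy of a gate is connected. So the forest is at position $\ell+1$. No support has changed outside gates $\ell$ and $\ell+1$. ∎

**Theorem 5.** *For all $k\ge1$ and $q\ge2$ there is a problem with $m=n=2(k+1)(2q+1)$, whose data have $O(q+\log k)$ digits, with the following property. Every descent from the preferred initial solution that obeys (A$_k$) meets only forests of two trees, and the number of its outer steps is exactly*

$$(k+1)(2^{q+1}-3)>2^{m/(4k+4)} .$$

*For $k=1$ this applies in particular to every run of Flood's method from that start.*

Proof: By (A$_k$) and Theorems 1, 2(i) and 4, the descent begins with inner steps leading to $X(T_0)$. We show by induction that after $\ell$ outer steps it is at position $\ell$, with gate $\ell$ intact.

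Suppose a further outer step is made. By Lemma B, $\ell$ is not the last position. By (A$_k$), there is an $\ell'\ge0$ with $\ell-k<\ell'\le\ell$ such that the outer step at position $\ell'$ starts from a settled forest. By Theorem 2(i) this forest is $X(T_{\ell'})$, in which all gates are intact. By Lemmas A and B, only gates $\ell',\dots,\ell-1$ can since have ceased to be intact. As $L=k+1$, none of these is gate $\ell$ or gate $\ell+1$. Lemma B now completes the induction.

A forest at position $\ell$ costs at least as much as $X(T_\ell)$, and before the last position $X(T_\ell)$ can be improved. The descent must therefore reach the last position, $L(U-1)=(k+1)(2^{q+1}-3)$, where no outer step is possible. ∎

Requirement (B) was not used. It is also enough by itself, as Theorems 2(iii) and 4 show at once.

**Corollary 5A.** *In the same problem, the only descent from $X(T_0)$ that obeys (B) is $X(T_0),X(T_1),\dots,X(T_{L(U-1)})$.*

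## 8. The Solution Reached

We now let many rings drive a computation.⁵ A bit is stored as the value of $\pi$ at a node, that is, in the way its two copies are divided between the two trees.

**Theorem 6.** *For every language in PSPACE, one can construct from a word, in polynomial time, a square Hitchcock problem and a cell with the following property. All runs from the preferred initial solution meet only forests of two trees and end in the same solution. The cell is positive in that solution if and only if the word is in the language.*

Proof: *The program.* Take a deterministic machine deciding the language in polynomial space, whose halting configurations are left unchanged by further moves. One move is computed by a Boolean circuit of polynomial size. It can therefore be carried out on bits $z_1,\dots,z_w$ by instructions of the forms

$$(8.1)\qquad z:=z\wedge z',\qquad\qquad z:=\neg z'\qquad(z\ne z').$$

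Indeed, two negations through a spare bit make a copy, so we may evaluate the circuit in spare bits and copy its outputs back. Append instructions copying the truth value of "the machine has accepted" into a further bit $z_0$. This bit occurs only on the left of a negation.

Number the instructions $0,\dots,R-1$. Choose $q$, of polynomial size, so that $U-1$ exceeds the number of configurations. Starting from the initial configuration, $U-1$ passes through the program leave $z_0=1$ if and only if the word is accepted.

*The network.* Put $\eta=1/(30RwU)$. Take a node of supply $1/4$ for each bit, and a root $\rho$ absorbing these supplies. Each bit has two *root arcs* leading to $\rho$, of signs $0$ and $1$. For $z_a$ with $a\ge1$ their costs are $0$ and $2+a\eta$ respectively. For $z_0$ both cost $2$.

For instruction $i$, with left side $z$ and argument $z'$, take a ring with

$$L=2,\qquad \alpha_0=(2R-1)\eta,\qquad \alpha_1=\eta,\qquad \lambda=-6+(2i-2R+1)\eta .$$

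Identify its hub $h_1$ with $z'$, adding the supplies. Draw an arc, called the *link*, from $z$ to its hub $h_0$. The link has cost $7$ and sign $0$ for a conjunction, and cost $5$ and sign $1$ for a negation. There is no directed cycle, since in the order of Section 6 the bits may be placed before the hubs $h_0$, and the root last.

We consider trees made of one $T_\ell$ from each ring and one outgoing root arc or link for each bit, with at most one link in all. These are regular. For a link in the tree sends $1/4$ through its ring, which changes a half-integral current by $1/4$ and leaves the support as it was.

Such a tree is *at rest* if it contains no link and all positions are even. The *content* of a bit is then the sign of its root arc. We form the doubled problem for the tree at rest with all positions $0$ and the initial contents.

*The order of events.* The cycle closed by an arc of a ring stays in that ring, so Theorem 4 applies to it. Call the pivot of that theorem a *tick*. By (6.2), the ticks of ring $i$ from positions $2j$ and $2j+1$, where $0\le j\le U-2$, have gains

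$$(8.2)\qquad 6-(2Rj+2i)\eta,\qquad 6-(2Rj+2i+1)\eta .$$

These numbers are distinct and exceed $5$. In decreasing order they give two ticks of ring $0$, then two of ring $1$, and so on, through $U-1$ passes.

At position $2j$, the tree path from $h_0$ to $h_1$ runs through gate $1$, with sign $0$ and cost $-j\eta$. At position $2j+1$ it runs through gate $0$, with sign $1$ and cost $-6+(2i+(2R-1)j)\eta$.

In computing gains of links and root arcs we drop the terms in $\eta$. Such a cycle crosses at most two rings and two root arcs, so the error is at most $(4RU+2w)\eta\le1/5$. It cannot change the sign of a nonzero integer gain, nor raise a gain of $3$ to that of a tick.

At rest, each bit has $\varphi=0$ or $2$. Every link then has gain at most $-3$, and every unused root arc is odd with gain at most $2$. So the tree is strict, and by Theorem 2(iii) the next outer step is the next tick, if one remains. By Theorems 1 and 2(i), every run first reaches the forest of the initial tree at rest.

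*One instruction.* Starting at rest, let ring $i$ make the first of its two ticks. Among links and root arcs, only the link of this ring is affected. The path from $z$ through the link to $\rho$ now has the following cost and sign.

| instruction | content of $z'$ | cost | sign |
|---|---|---|---|
| $z:=z\wedge z'$ | $0$ | $1$ | $1$ |
| $z:=z\wedge z'$ | $1$ | $3$ | $0$ |
| $z:=\neg z'$ | $0$ | $-1$ | $0$ |
| $z:=\neg z'$ | $1$ | $1$ | $1$ |

The link is even when the sign in the table equals the content of $z$. Its gain is $\varphi(z)$ minus the cost in the table, where $\varphi(z)$ is twice the content, except that $\varphi(z_0)=2$. Hence the link is even with positive gain exactly when the instruction ought to change $z$. Otherwise it is even with gain $-3$, or odd with gain at most $3$.

If $z$ ought not to change, the tree is strict. The second tick follows, and the tree is at rest with the same contents.

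If $z$ ought to change, pivot on the link, removing the root arc of $z$. Now $\varphi(z)=\pm1$. The removed arc is even with negative gain. All other unused root arcs are odd with gain at most $2$. All other links have gain at most $-2$, since every bit has $-1\le\varphi\le2$. The new tree is therefore strict. The pivot was even and did not change the sheets, so by Theorem 2(i) every run reaches the forest of this tree.

The second tick follows. It changes the sign of the path through the ring, and with it $\pi(z)$. The root arc of $z$ opposite to the one removed is now even. The pivot on it removes the link and gives a tree at rest, with the content of $z$ reversed. By Theorem 2(i), every run again reaches the corresponding forest. In both cases the instruction has been executed.

*The end of the run.* After $U-1$ passes the tree is at rest and no tick remains. The only arcs of positive gain are the root arcs of sign $0$ belonging to bits $z_a$, $a\ge1$, of content $1$. They are odd, with distinct gains $2+a\eta$. By Theorem 2(iii) they enter one at a time, the tree remaining at rest. The unused root arc of $z_0$ has gain exactly $0$ throughout, and by Theorem 2(ii) the run then stops. For the required cell, take either copy of the root arc of $z_0$ of sign $1$. The network has polynomial size, and all its numbers have polynomially many digits. ∎

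A run can be followed in polynomial space if its choices can be made in polynomial space. Hence:

**Corollary 6A.** *Fix any deterministic way of making the choices in Flood's method that uses polynomial space. It is PSPACE-complete to decide whether a given cell is positive in the solution reached from the preferred initial solution.*

The proof of Theorem 6 uses both (A) and (B). We do not know whether the theorem holds for all descents obeying (A) alone.

## 9. Upper Bounds

With two trees, the growth found in Theorem 5 for $k=1$ is the greatest possible, apart from the constant in the exponent. Exponentially large totals are also necessary for so many outer steps.

**Theorem 7.** *(i) A descent that obeys (A) and meets no forest of more than two trees has fewer than $2^{m+n}$ outer steps.*

*(ii) Let $N=\sum r_i$ and $d=\max d_{ij}$. From every forest there is a run with at most $1+\tfrac12N\ln(Nd)$ outer steps.*

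Proof: The cost of a settled forest is determined by its division of the rows and columns among the trees. No division can occur at the start of two outer steps, and (i) follows.

For (ii) we use the familiar argument of geometric improvement [16]. Let a settled forest $X$ cost $\Delta>0$ more than a solution $Y$. Let $p_{ab}$ be the least reduced cost in block $(a,b)$ of $X$, and $Y_{ab}$ the sum of $Y$ over that block. Then

$$-\Delta=\sum\bar p_{ij}y_{ij}\ge\sum_{a\ne b}p_{ab}Y_{ab}.$$

The numbers $Y_{ab}$, $a\ne b$, form a circulation on the set of trees, with sum at most $N$. This is a combination of directed cycles with total weight at most $N/2$. Along one of them the $p_{ab}$ sum to at most $-2\Delta/N$.

Forests are integral, so the corresponding outer step shifts at least one unit, and multiplies $\Delta$ by at most $1-2/N$. Inner steps only decrease $\Delta$. Since $\Delta$ is an integer less than $Nd$, the bound follows. ∎

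## Footnotes

1. Orlin's theorem states that a minimum cost flow problem with $V$ nodes and $E$ arcs can be solved from a feasible basis by $O(VE^2\log V)$ primal simplex pivots. Applied to the perturbed problem, it gives a short execution of the ε-method. Applied to the original problem, with the degenerate pivots omitted, it gives a descent of polynomial length from every forest. When all forests of the problem are single trees, every descent is a run, so two trees are the fewest for which Theorem 5 could hold.

2. A similar order of work, in which a reduced problem is solved before the remaining variables are considered, appears for general linear programs in the improved primal simplex method [13]. Contraction of the trees is used in the strongly polynomial algorithm of [14], which also expands them again. Our lower bounds concern only descents as defined in Section 2.

3. The devices used here are known separately. The double is the covering graph of a signed graph [15]. The conversion of a network into a matrix by large diagonal stocks, and the form of the perturbation in (4.1), are Orden's [4]. Since both copies are perturbed alike, the degeneracy between the sheets survives.

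4. The gate is an uncapacitated form of the counting gadgets of Disser and Skutella [7], which simplify Zadeh's networks [6]. The four-arc recursion, the marginal costs $0,1,2,\dots$ and the extra unit of slack at each level are taken from their constructions. A gate by itself is slow only for particular rules of choice. The independence of the rule comes from the doubled ring of staggered gates.

5. The general plan of an exponential clock driving the iteration of a circuit is that of Fearnley and Savani [8]. Their gadgets use probabilistic transitions, which a transportation problem does not have.
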